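# Optimal Regret for Stochastic Matroid Bandits When Only the Total Reward Is Observed

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a stochastic matroid bandit, a decision maker repeatedly selects a basis of a matroid on $d$ elements. The optimal regret is known when the reward of every selected element is revealed. We study the problem when only the noisy total is revealed. For every matroid and Gaussian noise, we show that the optimal regret constant $c(\theta)$ lies between the maximum and the sum of two explicit numbers: the semi-bandit constants of the matroid and of its dual. Both bounds are tight. We propose PCM, an algorithm with regret at most $(1+\varepsilon)c(\theta)\log(T)$ plus a remainder. At the usual scale of rewards and noise, the remainder is $c(\theta)\cdot\mathcal O(\varepsilon^{-2}\log^2(d\log(T)/\varepsilon))$, uniformly over matroids and parameters. A polynomial-time version loses a factor of at most two. For arbitrarily correlated Bernoulli rewards, we prove a lower bound that this version matches up to a universal constant.

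**Keywords:** Multi-Armed Bandits; Full-Bandit Feedback; Matroids; Experimental Design; Regret Analysis

## 1. INTRODUCTION

When a set of leaders is chosen in a multi-agent system, one can typically measure the performance of the system as a whole. The contribution of each leader is much harder to isolate. The same holds for a spanning tree evaluated by its overall cost, or a slate of products evaluated by its revenue.

Such problems are modelled as Multi-Armed Bandit (MAB) problems whose arms are the bases of a matroid [12]. Motivated by leader selection, Talebi and Proutiere [20] found the optimal regret in closed form and attained it with an efficient algorithm, KL-OSM. Their solution relies on *semi-bandit* feedback, in which the reward of each selected element is observed.

This paper treats *full-bandit* feedback, in which only the system performance is observed. The problem is then a linear bandit with exponentially many arms. General theory describes its optimal regret through an optimization problem with one variable per arm [9, 14]. It does not reveal how large this regret is, whether it can be approached efficiently, or whether it is relevant before $T$ is exponential in $d$. We address these three questions.

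### Contributions

(a) We determine the optimal regret constant within a factor of two, for every matroid and every parameter with a unique optimal basis (Theorem 2). The formula of [20] turns out to be one half of the answer. The other half is the same formula for the dual matroid.

(b) We propose PCM (Perturb and Certify for Matroids) and analyse it in finite time (Theorem 1). It attains the exact optimal constant. Its polynomial-time version attains at most twice that constant, and is exactly optimal on some natural families. At the usual scale of rewards and noise, the leading term dominates once $\log(T)\gg\log^2(d)$, however small the gaps are (Corollary 1).

(c) In the reward model of [20], with arbitrarily correlated Bernoulli rewards, we give a lower bound that matches the guarantee of the polynomial-time version up to a universal constant (Theorem 3).

Section 2 reviews earlier work and Section 3 sets up the model. Section 4 presents the algorithm and Section 5 the lower bounds. Section 6 works out examples and Section 7 concludes. The theorems are proved in the appendix.

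## 2. RELATED WORK

Matroid bandits were introduced by Kveton et al. [12] and solved asymptotically in [20]. Recent work reduces the number of independence queries [15] and adds robustness to adversarial rewards [5]. These results use semi-bandit feedback. Lower bounds under bandit feedback are also considered in Talebi's thesis [19].

For linear bandits with finitely many arms, Lattimore and Szepesvári [14] showed that the Graves–Lai lower bound [9] is attainable; see also [11]. These algorithms enumerate the arms. Moreover, the exploration level in [14] is about $2\log(T)+\mathcal O(d\log(d\log(T)))$, whose first term dominates only when $T$ is exponential in $d$.

Wagenmaker, Katz-Samuels and Jamieson [21] obtain a finite-time bound with leading term $\mathcal O(d\log(T)/\Delta_{\min})$ for unit noise, where $\Delta_{\min}$ is the smallest gap. Their polynomial-time implementation is for semi-bandit feedback. Rejwan and Mansour [16] give an efficient full-bandit algorithm for uniform matroids, and Benadè, Das and Lavastida [3] treat general matroids with an approximate notion of regret. None of these works gives the optimal full-bandit constant of a general matroid explicitly, even up to a universal factor.

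Several of our ideas have earlier sources. Estimating the gaps and then checking them with an optimal design is the strategy of [14]. Controlling estimation errors by Gaussian widths relative to the gaps comes from [21]. Lemma 3 combines a coordinate-wise form of the elliptical potential argument [1] with an entropy bound in the spirit of [17]. Theorem 2 uses a weighted Kiefer–Wolfowitz design [10], and Theorem 3 uses a common random shock as in [7]. Our element gaps are those of pure exploration in matroids [6].

## 3. MODEL AND OBJECTIVES

### 3.1 Matroid Structure

Let $G$ be a matroid of rank $m$ on $E=\{1,\dots,d\}$, given by an independence oracle. Let $\mathcal M$ be its set of bases, viewed as binary vectors. We assume that each element lies in some but not all bases, since other elements involve no decision. The GREEDY algorithm maximizes any linear function over $\mathcal M$. The *dual* of $G$ is the matroid whose bases are the complements of those of $G$.

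A *neighbour* of $B\in\mathcal M$ is a basis of the form $(B\setminus i)\cup\{j\}$, with $i\in B$ and $j\notin B$. We write $\mathcal N(B)$ for the set of neighbours. The corresponding pairs $\{i,j\}$ are the edges of the *exchange graph* of $B$.

**PROPOSITION 1** (Brualdi [4]). *For all $B,M\in\mathcal M$, the exchange graph of $B$ contains a perfect matching between $B\setminus M$ and $M\setminus B$. Hence $M-B=\sum_N(N-B)$, where $N$ ranges over the neighbours given by this matching.*

### 3.2 MAB Model

In round $t$, a policy $\pi$ selects an arm $M(t)\in\mathcal M$ and observes only
$$Y(t)=\theta^\top M(t)+\xi(t).$$
The vector $\theta\in\mathbb R^d$ is unknown. The noise is $\sigma$-sub-Gaussian: given the past and $M(t)$, we have $\mathbb E[e^{\lambda\xi(t)}]\le e^{\lambda^2\sigma^2/2}$ for all $\lambda$. The policy knows $\sigma$ and the horizon $T\ge3$.

If $Y(t)$ is a sum of Bernoulli rewards, we may take $\sigma^2=m/4$ when they are independent, and $\sigma^2=m^2/4$ in general.

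We assume that the optimal arm $M^\star$ is unique. Let $\Delta_M=\theta^\top(M^\star-M)$, and let $\Delta_{\min}$ and $\Delta_{\max}$ be the smallest and largest gaps of sub-optimal arms. The regret is $R^\pi(T)=\mathbb E[\sum_{t\le T}\Delta_{M(t)}]$. For $i\in E$, define
$$\Delta_i=\min\{\Delta_N: N\in\mathcal N(M^\star),\ N_i\ne M_i^\star\},$$
and set
$$H_{\rm out}=\sum_{i\notin M^\star}\frac1{\Delta_i},\qquad H_{\rm in}=\sum_{i\in M^\star}\frac1{\Delta_i},\qquad H=H_{\rm out}+H_{\rm in}.$$
Proposition 1 gives $\Delta_{\min}=\min_i\Delta_i$ and
$$\Delta_M\ \ge\ \max\Big\{\sum_{i\in M\setminus M^\star}\Delta_i,\ \sum_{i\in M^\star\setminus M}\Delta_i\Big\}\ \ge\ \frac12\sum_{i\in E}\Delta_i|M_i-M_i^\star|. \tag{1}$$

Throughout, $C$ is a universal constant whose value may change, and $A^+$ is the pseudo-inverse of $A$.

## 4. THE PCM ALGORITHM

A *design* is a vector $x=(x_M)_{M\in\mathcal M}\ge0$. Its mass is $|x|=\sum_Mx_M$, and its information matrix around a basis $B$ is
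$$W_B(x)=\sum_Mx_M(M-B)(M-B)^\top.$$
Let $c(\theta)$ be the value of the semidefinite program
$$\min_{x\ge0,\ x_{M^\star}=0}\ \sum_Mx_M\Delta_M\quad\text{subject to}\quad W_{M^\star}(x)\succeq\frac{2\sigma^2}{\Delta_N^2}(N-M^\star)(N-M^\star)^\top,\ \ \forall N\in\mathcal N(M^\star). \tag{2}$$
Let $c_1(\theta)$ be its value when $x$ must be supported on $\mathcal N(M^\star)$. This restricted program has at most $d^2$ variables. The *exact version* of PCM uses (2), and the *polynomial version* uses the restricted program. Theorem 2 will show that
$$\sigma^2H\le c(\theta)\le c_1(\theta)\le2\sigma^2H .$$

To turn designs into whole numbers of plays, we use the following extension of [2].

**PROPOSITION 2** ([8]). *Let $A_1,\dots,A_q$ be positive semidefinite $r\times r$ matrices with sum $A$, and let $\tau\in(0,1)$. In time $\mathcal O(qr^3/\tau^2)$ one can find weights $w_j\ge0$, of which $\mathcal O(r/\tau^2)$ are non-zero, such that $A\preceq\sum_jw_jA_j\preceq(1+\tau)A$.*

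We describe PCM for $\sigma=1$; in general, divide the rewards by $\sigma$. Given an estimate $\hat\theta$, let $\hat M$ be the basis returned by GREEDY, let $\hat\Delta_M=\hat\theta^\top(\hat M-M)$, and write $W=W_{\hat M}$.

For a design $x$, apply Proposition 2 to the block-diagonal matrices $x_M\,\mathrm{diag}\big((M-\hat M)(M-\hat M)^\top,\hat\Delta_M,1\big)$. This yields a design $x'=\mathrm{SPARSIFY}(x,\tau)$, supported on $\mathcal O(d/\tau^2)$ arms, with
$$W(x')\succeq W(x),\qquad\sum_Mx'_M\hat\Delta_M\le(1+\tau)\sum_Mx_M\hat\Delta_M,\qquad|x'|\le(1+\tau)|x|.$$

PCM has one parameter $\delta\in(0,1/16]$. Define
$$L=\log(T),\qquad\ell=2\log\frac{dL}\delta,\qquad\Lambda=(1+\delta)\Big(\frac L{(1-3\delta)^2}+\frac\ell{\delta^2}\Big),\qquad P=\frac{100\,d\Lambda}\delta.$$

The algorithm alternates two routines. EXPLORE improves the estimate. It builds its design by simulating the mistakes that GREEDY would make under the estimation error of that same design. No arm is played during the simulation. CERTIFY tests whether $\hat M$ is optimal.

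**Algorithm 1** EXPLORE$(\hat\theta,n)$

1. Set $\mu_1=0$, $\alpha=1/(nd^3)$, $Q=\lceil\alpha^{-1}\log(1+nd^2)\rceil$ and $\beta=12/\delta$.
2. For $s=1,\dots,Q$:
   - Set $V_s=d^{-2}I+W(\mu_s)$ and draw a centred Gaussian vector $Z_s$ with covariance $V_s^{-1}$.
   - Let $M_s$ maximize $(\hat\theta+\beta Z_s)^\top M$, using GREEDY.
   - Obtain $\mu_{s+1}$ from $(1-\alpha)\mu_s$ by adding mass $\alpha n$ to $M_s$.
3. Draw $S$ uniformly from $\{1,\dots,Q\}$ and set $\mu'=\mathrm{SPARSIFY}(\mu_S,1/2)$.
4. List $\lceil\mu'_M\rceil$ copies of each arm $M$. Add one neighbour of $\hat M$ for each edge of a spanning forest of its exchange graph.
5. For the $r$-th listed arm $M$, play $M$ and then $\hat M$. Let $D_r$ be the difference of the two rewards, and let $v_r=M-\hat M$.
6. Return $A^+\sum_rD_rv_r$, where $A=\sum_rv_rv_r^\top$.

**Algorithm 2** CERTIFY$(\hat\theta)$

1. Find a feasible design $x$ within a factor $1+\delta$ of optimal for the program with parameter $\hat\theta$. Set $x'=\mathrm{SPARSIFY}(x,\delta)$.
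2. Play each $M\ne\hat M$ for $\lceil\Lambda x'_M\rceil$ rounds, and play $\hat M$ for $\lceil\Lambda|x'|/\delta\rceil$ rounds. Let $\bar Y_M$ denote the average rewards.
3. Set $\tilde\theta=W(x')^+\sum_Mx'_M(\bar Y_M-\bar Y_{\hat M})(M-\hat M)$.
4. Accept if $\tilde\theta^\top(\hat M-N)\ge(1-3\delta)\hat\Delta_N$ for all $N\in\mathcal N(\hat M)$.

**Algorithm 3** PCM

Set $\hat\theta=0$. For epochs $k=0,1,\dots$, with $n_k=2^k$ and $\eta_k=P/\sqrt{n_k}$:

1. If $\hat\Delta_N\ge\eta_k$ for all $N\in\mathcal N(\hat M)$, call CERTIFY$(\hat\theta)$. If it accepts, play $\hat M$ in all remaining rounds.
2. Play $\hat M$ for $n_k$ rounds, and then set $\hat\theta\leftarrow$ EXPLORE$(\hat\theta,n_k)$.

The following theorem bounds the regret of both versions.

**THEOREM 1.** *Let $c^\sharp=c(\theta)$ for the exact version of PCM, and $c^\sharp=c_1(\theta)$ for the polynomial version. For all $T\ge3$ and $\delta\in(0,1/16]$,*
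$$R^\pi(T)\le(1+C\delta)\,c^\sharp\log(T)+\frac C{\delta^2}\Big[\sigma^2H\ell^2+d\Delta_{\max}\Big(\ell+\log\Big(\frac\sigma{\Delta_{\min}}+\frac{\Delta_{\max}}\sigma\Big)\Big)\Big].$$
*Hence, with $\delta=\min\{1/16,(\log T)^{-1/3}\}$,*
$$\limsup_{T\to\infty}\frac{R^\pi(T)}{\log(T)}\le c^\sharp .$$

At the scale of Bernoulli rewards, the whole remainder is a multiple of $c^\sharp$.

**COROLLARY 1.** *If $\theta\in[0,1]^d$ and $\sigma^2\ge m/4$, then*
$$R^\pi(T)\le c^\sharp\Big[(1+C\delta)\log(T)+\frac C{\delta^2}\log^2\frac{d\log(T)}\delta\Big].$$

**REMARK 1.** The polynomial version has leading constant at most $2\sigma^2H$. We have $H\le d/\Delta_{\min}$, the quantity in [21], and $H$ can be smaller by a factor of order $d$.

For uniform matroids with sorted means and independent $1$-sub-Gaussian rewards, the bound of [16] has a leading constant of order $m\big(H_{\rm out}+\sum_{i\le m}(\theta_i-\theta_{m+i})/\Delta_{\min}^2\big)$. Ours is at most $2m(H_{\rm out}+H_{\rm in})$, which is never of larger order and can be smaller by an arbitrary factor.

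**Implementation.** Epoch $k$ starts only if $2^k\le T$. Counting arithmetic operations, Gaussian samples and oracle calls, the simulations therefore take total time $T\cdot\mathrm{poly}(d,\log T)$. There are at most $1+\log_2T$ calls to CERTIFY. In the polynomial version, each solves a semidefinite program of size polynomial in $d$. In the exact version, the program has $|\mathcal M|-1$ variables. We have not optimized the constants.

## 5. LOWER BOUND

Following [13], a policy is *uniformly good* on a class of problems if, on each of them, $R^\pi(T)=o(T^a)$ for all $a>0$. Define
$$c_{\rm semi}=2\sigma^2H_{\rm out},\qquad c^*_{\rm semi}=2\sigma^2H_{\rm in}.$$
The first number is the semi-bandit constant of [20], with the Bernoulli divergence replaced by its Gaussian counterpart $\Delta_i^2/(2\sigma^2)$. The second is the same constant for the dual matroid with weights $-\theta$. Indeed, the optimal dual basis is $E\setminus M^\star$, and the element gaps are unchanged.

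**THEOREM 2.** *Suppose that the noise is i.i.d. Gaussian with variance $\sigma^2$. Every policy that is uniformly good over $\theta\in\mathbb R^d$ satisfies*
$$\liminf_{T\to\infty}\frac{R^\pi(T)}{\log(T)}\ge c(\theta).$$
*Moreover, for every matroid,*
$$\max\{c_{\rm semi},c^*_{\rm semi}\}\ \le\ c(\theta)\ \le\ c_1(\theta)\ \le\ c_{\rm semi}+c^*_{\rm semi}. \tag{3}$$

The first assertion specializes the bound of [9, 14], and the new content is (3). Together with Theorem 1, it shows that the exact version of PCM is asymptotically optimal and that the polynomial version is within a factor of two.

The dual term has a simple meaning. Under semi-bandit feedback, the elements of $M^\star$ are observed for free. Under full-bandit feedback, playing $M^\star$ says nothing about which of its elements earn the reward, so each must sometimes be left out.

The same quantity $H$ governs the reward model of [20]. There, $Y(t)=M(t)^\top X(t)$, where the vectors $X(t)\in\{0,1\}^d$ are i.i.d. with an arbitrary joint law.

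**THEOREM 3.** *Let $\theta\in[1/4,3/4]^d$ satisfy $0<\Delta_i<1/24$ for all $i$. There is a law on $\{0,1\}^d$ with mean $\theta$ under which every policy that is uniformly good over all laws on $\{0,1\}^d$ satisfies*
$$\liminf_{T\to\infty}\frac{R^\pi(T)}{\log(T)}\ge\frac{m^2H}{96}.$$

Under every law, the polynomial version of PCM has leading constant at most $m^2H/2$. For the parameters of Theorem 3, the semi-bandit constant of [20] is of order $H_{\rm out}$. In the worst case over correlations, seeing only the total thus multiplies the optimal regret by $\Theta\big(m^2(1+H_{\rm in}/H_{\rm out})\big)$.

## 6. EXAMPLES

We illustrate the results by exact calculations; no simulations are reported.

**Forests.** Suppose that the exchange graph of $M^\star$ is a forest, as in a partition matroid with unit capacities. The vectors $N-M^\star$ are then linearly independent. Testing (2) against their dual basis shows that the arms whose matching in Proposition 1 uses $N$ have total weight at least $2\sigma^2/\Delta_N^2$. Putting this weight on each $N$ is feasible. Hence
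$$c(\theta)=c_1(\theta)=\sum_{N\in\mathcal N(M^\star)}\frac{2\sigma^2}{\Delta_N},$$
and the polynomial version is exactly optimal. For the spanning trees of a cycle with equal gaps, this gives $c(\theta)=c^*_{\rm semi}=m\,c_{\rm semi}$. The dual term therefore cannot be dropped.

**Uniform matroids.** Let all neighbours of $M^\star$ have gap $\Delta$, and let $\mathcal L$ be the Laplacian of the complete bipartite exchange graph. If $|M\setminus M^\star|=k$, diagonalizing $\mathcal L$ gives
$$(M-M^\star)^\top\mathcal L^+(M-M^\star)=\frac{k(d-k)}{m(d-m)}.$$
For a feasible design with information matrix $W$, the Cauchy–Schwarz inequality then gives
$$(d-1)^2\le\mathrm{tr}(\mathcal LW^+)\,\mathrm{tr}(\mathcal L^+W)\le\frac{\Delta(d-1)}{2\sigma^2}\sum_Mx_M\Delta_M.$$
Equal weights on the neighbours attain equality, so $c(\theta)=c_1(\theta)=2\sigma^2(d-1)/\Delta$. This is the left side of (3) when $m=1$, and it is always $1-1/d$ times the right side. Both bounds are thus tight.

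**Spanning trees of $K_4$.** Let $M^\star$ be a star whose six neighbours all have gap $\Delta$. Put weight $a$ on each neighbour and weight $b$ on each of the three other stars. The constraints become $2/a+3/(a+2b)\le3\Delta^2/\sigma^2$, and the cost is $6(a+b)\Delta$. By symmetry, $b=0$ gives $c_1(\theta)=10\sigma^2/\Delta$. Optimizing over $b$ gives $c(\theta)\le(5+2\sqrt6)\sigma^2/\Delta$. The two constants can therefore differ.

## 7. CONCLUSION

Under full-bandit feedback, the optimal regret of a matroid bandit is determined within a factor of two by the semi-bandit constants of the matroid and its dual. PCM attains the exact constant with a relative overhead that is polylogarithmic in $d$ at the usual scale, and it attains at most twice the constant in polynomial time. We leave open whether $c(\theta)$ can be approximated arbitrarily well in polynomial time, and whether the squared logarithm in Corollary 1 is necessary.

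## APPENDIX

## A. PROOF OF THEOREM 1

By scaling, let $\sigma=1$. We use (3), which is proved independently in Appendix B. Measure the error of an estimate by
$$\rho=\rho(\hat\theta)=\max_{M\in\mathcal M}\big\{|(\hat\theta-\theta)^\top(M-M^\star)|-\delta\Delta_M\big\}\ge0.$$
We have $0\le\hat\Delta_{M^\star}\le\rho-(1-\delta)\Delta_{\hat M}$ and $\hat\Delta_M=\hat\Delta_{M^\star}+\hat\theta^\top(M^\star-M)$. Hence, for all $M$,
$$\Delta_{\hat M}\le2\rho,\qquad\hat\Delta_{M^\star}\le\rho,\qquad\Delta_M\le2\hat\Delta_M+2\rho,\qquad\hat\Delta_M\le2\Delta_M+2\rho, \tag{4}$$
and
$$|\hat\Delta_M-\Delta_M|\le\delta\Delta_M+\rho\quad\text{if }\hat M=M^\star. \tag{5}$$

Let $\rho_k$ be the error at the start of epoch $k$. Call the epoch *accurate* if $\rho_k\le\delta\eta_k$. In an inaccurate epoch, since $\sqrt{n_k}=n_k\eta_k/P$ and $\Lambda\ge\delta^{-2}$,
$$d\sqrt{n_k}\le\delta^2n_k\rho_k/100. \tag{6}$$

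The proof uses two lemmas, established later in this section. Both hold conditionally on the past.

**LEMMA 1.** *There is a deterministic function $\varphi\ge0$ with*
$$\varphi(n)\le\min\big\{96\,d\sqrt n/\delta,\ \ C\delta^{-2}H\big(1+\log(1+nd^2\Delta_{\min}^2)\big)\big\} \tag{7}$$
*such that the following holds. If $\hat\theta$ has error $\rho$, then* EXPLORE$(\hat\theta,n)$ *has expected regret at most $C(n\rho+\varphi(n)+d\Delta_{\max})$. The error $\rho'$ of its output satisfies $\mathbb E[n\rho']\le3\delta n\rho+\delta\varphi(n)$.*

**LEMMA 2.** *Suppose that* CERTIFY *is called in epoch $k$.*

*(i) If $\hat M\ne M^\star$, it accepts with probability at most $e^{-L-\ell}$.*

*(ii) If the epoch is accurate, it rejects with probability at most $p=\delta^2/L^2$, and its regret is at most $(1+C\delta)\Lambda c^\sharp+C\delta^{-2}d\Delta_{\max}$.*

*(iii) If the epoch is inaccurate, its regret is at most $n_k\rho_k+C\delta^{-2}d\Delta_{\max}$.*

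PROOF OF THEOREM 1. Only epochs $k\le J=\lfloor\log_2T\rfloor$ start before the horizon. We let these epochs run to completion unless CERTIFY accepts, using zero noise after round $T$. This can only increase the regret.

*Wrong acceptance.* By Lemma 2(i), a sub-optimal arm is accepted with probability at most $(J+1)e^{-L-\ell}\le1/T$. This contributes at most $\Delta_{\max}$.

*Accurate calls.* By Lemma 2(ii), each call to CERTIFY in an accurate epoch is the last call with probability at least $1-p$. In expectation there are thus at most $1+2p$ such calls, of which at most $2p$ reject. Since $c^\sharp\le2H$, they contribute at most
$$(1+C\delta)c^\sharp L+C\delta^{-2}(H\ell+d\Delta_{\max}).$$

Let $k_1$ be the first $k$ with $\eta_k\le\Delta_{\min}/2$. In an accurate epoch $k\ge k_1$, (4) gives $\hat M=M^\star$. Then (5) gives $\hat\Delta_N\ge2(1-\delta)\eta_k-\delta\eta_k\ge\eta_k$ for every neighbour $N$. So every accurate epoch $k\ge k_1$ calls CERTIFY.

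*Estimation errors.* Define
$$u_k=\mathbb E[n_k\rho_k\mathbf 1\{\text{epoch }k\text{ starts}\}],\qquad f_k=\varphi(n_k)\,\mathbb P[\text{epoch }k\text{ is accurate and reaches step 2}].$$
In an inaccurate epoch, (6) and (7) give $\varphi(n_k)\le n_k\rho_k$. Lemma 1 therefore yields
$$u_{k+1}\le8\delta u_k+2\delta f_k\le u_k/2+f_k.$$
As $u_0\le\Delta_{\max}$, we get $\sum_{k\le J}u_k\le2\Delta_{\max}+2\sum_{k\le J}f_k$. An accurate epoch $k\ge k_1$ reaches step 2 only after a rejection, so
$$\sum_{k\le J}f_k\le\sum_{k<k_1}\varphi(n_k)+2p\max_{k\le J}\varphi(n_k).$$

We bound the right side using (7).

- The terms with $n_kd^2\Delta_{\min}^2\le1$ sum to at most $C/(\delta\Delta_{\min})\le CH/\delta$.
- The other terms with $k<k_1$ satisfy $1<n_kd^2\Delta_{\min}^2<4d^2P^2$. Since $\log(dP)\le C\ell$, there are at most $C\ell$ of them, each at most $C\delta^{-2}H\ell$.
- Since $H\log(1+\Delta_{\min}^2)\le d\Delta_{\min}$, the maximum is at most $C\delta^{-2}(H(L+\ell)+d\Delta_{\max})$.

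Altogether,
$$\sum_{k\le J}(u_k+f_k)\le C\delta^{-2}(H\ell^2+d\Delta_{\max}). \tag{8}$$

*Remaining regret.* By (4) and Lemmas 1 and 2(iii), step 2 and the inaccurate calls to CERTIFY contribute at most $C\sum_{k\le J}(u_k+f_k)$, plus $C\delta^{-2}d\Delta_{\max}$ for each epoch that starts.

Let $k_2$ be the first $k\ge k_1$ with $\sqrt{n_k}\ge\Delta_{\max}$. Then $k_2\le C(\ell+\log(1/\Delta_{\min}+\Delta_{\max}))$. The expected number of accurate epochs $k\ge k_2$ is at most $1+2p$. In an inaccurate epoch $k\ge k_2$, (6) gives $\delta^{-2}d\Delta_{\max}\le n_k\rho_k$, so these epochs are covered by (8). Adding all contributions proves the theorem. □

PROOF OF COROLLARY 1. Here $\Delta_i\le1$, so $H\ge d$ and $d\Delta_{\max}\le dm\le4\sigma^2H$. Also
$$\log\Big(\frac\sigma{\Delta_{\min}}+\frac{\Delta_{\max}}\sigma\Big)\le\log\frac{5\sigma}{\Delta_{\min}}\le\log(5d^2)+\frac{\sigma^2}m+\frac1{d\Delta_{\min}}.$$
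The bracket in Theorem 1 is thus at most $C\sigma^2H\ell^2\le Cc^\sharp\ell^2$. □

PROOF OF LEMMA 2. Fix $N\in\mathcal N(\hat M)$. By feasibility, $N-\hat M$ lies in the range of $W(x')$, and
$$r_N:=(N-\hat M)^\top W(x')^+(N-\hat M)\le\hat\Delta_N^2/2.$$
Put $a_M=(N-\hat M)^\top W(x')^+(M-\hat M)$, so that $\sum_Mx'_Ma_M^2=r_N$. With $\bar\xi_M$ the average noise on arm $M$,
$$(\tilde\theta-\theta)^\top(N-\hat M)=\sum_Mx'_Ma_M(\bar\xi_M-\bar\xi_{\hat M}).$$
Since $(\sum_Mx'_Ma_M)^2\le|x'|r_N$, this variable is sub-Gaussian with variance proxy at most $(1+\delta)r_N/\Lambda$. A deviation of $s\hat\Delta_N$ in a given direction thus has probability at most
$$\exp\big(-s^2\Lambda/(1+\delta)\big). \tag{9}$$

(i) By Proposition 1, some neighbour satisfies $\theta^\top(\hat M-N)<0$. Apply (9) with $s=1-3\delta$.

(ii) By Proposition 1, $\hat\Delta_M\ge\eta_k$ for all $M\ne\hat M$. As $\hat\Delta_{M^\star}\le\rho_k<\eta_k$, we have $\hat M=M^\star$. Now (5) gives $|\hat\Delta_M-\Delta_M|\le\delta(\Delta_M+\hat\Delta_M)$. In particular $\Delta_N\ge(1-2\delta)\hat\Delta_N$. By (9) with $s=\delta$, rejection has probability at most $d^2e^{-\ell}=p$.

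True and estimated gaps are within a factor $1+3\delta$ of each other. A feasible design for $\theta$, multiplied by $(1+3\delta)^2$, is therefore feasible for $\hat\theta$. It follows that $\sum_Mx'_M\Delta_M\le(1+\delta)^2(1+3\delta)^4c^\sharp$. Rounding adds $\mathcal O(d/\delta^2)$ plays, and playing $\hat M$ is free.

(iii) Inequality (3), applied to $\hat\theta$, gives $\sum_Mx'_M\hat\Delta_M\le3d/\eta_k$, and hence $|x'|\le3d/\eta_k^2$. By (4) and $\rho_k>\delta\eta_k$, the regret before rounding is at most
$$\Lambda\Big(\frac{6d}{\eta_k}+\frac{6d\rho_k}{\eta_k^2}+\frac{6d\rho_k}{\delta\eta_k^2}\Big)\le\frac{18\Lambda d}{\delta P^2}\,n_k\rho_k\le n_k\rho_k.$$
Rounding again adds $\mathcal O(d/\delta^2)$ plays. □

Lemma 1 rests on two further lemmas. Let $h$ be the binary entropy in nats, and for $z\in[0,1]^d$ let $\Gamma(z)=\sum_i\sqrt{h(z_i)}$.

**LEMMA 3.** *In* EXPLORE$(\hat\theta,n)$, *let $\bar M=\mathbb E[M_S]$. Then $\mathbb E[Z_S^\top(M_S-\hat M)]\le4\Gamma(\bar M)/\sqrt n$.*

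PROOF. Order the coordinates so that $h_j=h(\bar M_j)$ is non-decreasing. Write $V_s=K_sK_s^\top$ with $K_s$ lower triangular, and set
$$y_s=M_s-\hat M,\qquad g_s=K_s^\top Z_s,\qquad w_s=K_s^{-1}y_s.$$
Then $Z_s^\top y_s=g_s^\top w_s$.

*Step 1: $\mathbb E[w_{S,j}^2]\le6/n$ for every $j$.* For positive definite $V$, let
$$p_j(V)=\min\{u^\top Vu:u_j=1,\ u_i=0\text{ for }i>j\}.$$
This function is monotone and homogeneous in $V$, and equals the ratio of the leading principal minors of orders $j$ and $j-1$. We have $V_{s+1}\succeq(1-\alpha)(V_s+\alpha ny_sy_s^\top)$. The matrix determinant lemma gives
$$\frac{p_j(V_{s+1})}{p_j(V_s)}\ge(1-\alpha)\,\frac{1+\alpha n\sum_{i\le j}w_{s,i}^2}{1+\alpha n\sum_{i<j}w_{s,i}^2}.$$
Since $\alpha n\|w_s\|^2\le\alpha nd^3=1$, the logarithm of the right side is at least $\alpha nw_{s,j}^2/2-2\alpha$. Also $p_j(V_1)=d^{-2}$, and $p_j(V_{Q+1})\le d^{-2}+n$ because $|\mu_{Q+1}|\le n$. Summing over $s$ gives
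$$\frac{\alpha n}2\sum_{s\le Q}w_{s,j}^2\le2\alpha Q+\log(1+nd^2)\le3\alpha Q,$$
which proves the claim.

*Step 2: an entropy bound.* Drop the index $S$, and let $\mathcal H$ consist of $S$ and the simulation before step $S$. Given $\mathcal H$, the vector $g$ is standard Gaussian and $w_j$ is a function of $y_{\le j}=(y_1,\dots,y_j)$. Let
$$a_j^2=\mathbb E\big[\mathbb E[g_j\mid\mathcal H,y_{\le j}]^2\big].$$
By Step 1 and the Cauchy–Schwarz inequality, $\mathbb E[g^\top w]\le\sqrt{6/n}\sum_ja_j$.

For a standard Gaussian vector $g$ and an event $\mathcal A$, Jensen's inequality gives $e^{\lambda^\top\mathbb E[g|\mathcal A]}\le e^{\|\lambda\|^2/2}/\mathbb P[\mathcal A]$. Taking $\lambda=\mathbb E[g|\mathcal A]$ yields $\|\mathbb E[g|\mathcal A]\|^2\le2\log(1/\mathbb P[\mathcal A])$. Apply this, given $\mathcal H$, to each value of $y_{\le k}$. By subadditivity of entropy, for every $k$,
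$$\sum_{j\le k}a_j^2\le\mathbb E\big\|\mathbb E[g\mid\mathcal H,y_{\le k}]\big\|^2\le2\,\mathrm{Ent}(y_{\le k}\mid\mathcal H)\le2\sum_{j\le k}h_j.$$
Indices with $h_j=0$ thus have $a_j=0$ and can be discarded. The weights $h_j^{-1/2}$ are non-increasing, so summation by parts gives $\sum_ja_j^2/\sqrt{h_j}\le2\Gamma(\bar M)$. By Cauchy–Schwarz, $\sum_ja_j\le\sqrt2\,\Gamma(\bar M)$. The lemma follows since $\sqrt{12}<4$. □

The next comparison is standard, and we include a proof to fix the constant.

**LEMMA 4.** *If $\xi$ is $1$-sub-Gaussian, $g$ is standard Gaussian and $f$ is convex, then $\mathbb E[f(\xi)]\le\mathbb E[f(4g)]$.*

PROOF. Both variables are centred, so it suffices to show $\mathbb E(\xi-t)_+\le\mathbb E(4g-t)_+$ for all $t$ [18, Section 3.A]. Replacing $\xi$ by $-\xi$ reduces this to $t\ge0$. The inequality $z_+\le e^{\lambda z-1}/\lambda$ with $\lambda=t+1$ gives $\mathbb E(\xi-t)_+\le e^{-1/2-t^2/2}$. On the other hand,
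$$\mathbb E(4g-t)_+=\frac4{\sqrt{2\pi}}\int_0^\infty se^{-(s+t/4)^2/2}\,ds\ge\sqrt{2/\pi}\;e^{-t^2/16},$$
which is larger. □

PROOF OF LEMMA 1. Extend $\Delta$ and $\hat\Delta$ affinely to the convex hull of $\mathcal M$. Define
$$\varphi(n)=\max_{z\in\mathrm{conv}(\mathcal M)}\big\{8\beta\sqrt n\,\Gamma(z)-n\Delta_z/2\big\},\qquad F(u)=\max_{M}\big\{u^\top(M-\hat M)-\hat\Delta_M\big\}.$$
The function $F$ is convex and non-negative, and $M_s$ attains the maximum in $F(\beta Z_s)$. With $b=4\beta\Gamma(\bar M)/\sqrt n$, Lemma 3 gives $\mathbb E[F(\beta Z_S)]+\hat\Delta_{\bar M}\le b$. In particular, by (4),
$$b\le2b-\hat\Delta_{\bar M}\le2b-\Delta_{\bar M}/2+\rho.$$
Hence
$$\mathbb E[F(\beta Z_S)]+\hat\Delta_{\bar M}\le\varphi(n)/n+\rho. \tag{10}$$

*Regret.* Each simulated arm $M_s$ contributes total mass at most $n$ to $\mu_1+\dots+\mu_Q$. Therefore $\mathbb E[\sum_M\mu_{S,M}\hat\Delta_M]\le n\hat\Delta_{\bar M}$. Also $|\mu_S|\le n$. By (4), a listed arm $M$ costs at most $2\hat\Delta_M+4\rho$. Rounding and the forest add $\mathcal O(d)$ plays. The regret bound now follows from (10).

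*New error.* Let $\Pi$ be the orthogonal projection onto $U=\mathrm{span}\{M-\hat M:M\in\mathcal M\}$. By Proposition 1, $U$ consists of the vectors that sum to zero on each component of the exchange graph.

A unit vector of $U$ supported on one component has two coordinates differing by at least $d^{-1/2}$, and these are joined by fewer than $d$ forest edges. So the forest contributes at least $d^{-2}\Pi$ to $A$. Thus $A\succeq d^{-2}\Pi+W(\mu_S)$, which gives $A^+\preceq\Pi V_S^{-1}\Pi$.

Let $\hat\theta'$ be the output. Then
$$\zeta:=\hat\theta'-\Pi\theta=A^+\sum_r(\xi_r-\xi'_r)v_r,$$
where $\xi_r,\xi'_r$ are the noises of the two plays. The list is fixed before these plays. Applying Lemma 4 conditionally, from the last noise to the first, dominates $\zeta$ in the convex order by a centred Gaussian vector with covariance $32A^+\preceq36\,\Pi V_S^{-1}\Pi$. Since $F(u)=F(\Pi u)$ and $\beta=12/\delta$,
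$$\mathbb E[F(\pm2\zeta/\delta)]\le\mathbb E[F(\beta Z_S)].$$

Writing $M-M^\star=(M-\hat M)-(M^\star-\hat M)$, we have for every $M$
$$\tfrac2\delta|\zeta^\top(M-M^\star)|\le\hat\Delta_M+\hat\Delta_{M^\star}+F(2\zeta/\delta)+F(-2\zeta/\delta).$$
By (4), $\rho'\le\frac\delta2\big(3\rho+F(2\zeta/\delta)+F(-2\zeta/\delta)\big)$. Taking expectations and using (10) gives $\mathbb E[n\rho']\le3\delta n\rho+\delta\varphi(n)$.

*Proof of (7).* The first bound follows from $\Gamma\le d$. For the second, let $q_i=|z_i-M_i^\star|$. Then $h(z_i)=h(q_i)$, and $\Delta_z\ge\frac12\sum_iq_i\Delta_i$ by (1). For every $s\in(0,1]$,
$$h(q)\le q\log(e/q)\le q\log(1/s)+s.$$
Take $s=1/(1+n\Delta_i^2)$ for coordinate $i$ and maximize over each $q_i\ge0$. This gives
$$\varphi(n)\le\sum_i\frac{8\beta+64\beta^2\log(1+n\Delta_i^2)}{\Delta_i}.$$
Finally, $\log(1+t^2)\le t$ for $t\ge0$, so
$$\log(1+n\Delta_i^2)\le\log(1+nd^2\Delta_{\min}^2)+\frac{\Delta_i}{d\Delta_{\min}}.$$
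Since $1/\Delta_{\min}\le H$, this proves (7). □

## B. PROOF OF THEOREM 2

We use the standard change-of-measure inequality [9, 13]. Let $t_M(T)$ count the plays of $M$. Suppose that $M^\star$ is the unique optimal arm in a problem $\nu$, and is sub-optimal in a problem $\nu'$. If a policy is uniformly good on both, then
$$\liminf_{T\to\infty}\frac1{\log(T)}\sum_M\mathbb E_\nu[t_M(T)]\,\mathrm{KL}(\nu_M,\nu'_M)\ge1, \tag{11}$$
where $\nu_M$ is the law of the observation on arm $M$.

PROOF. *Regret lower bound.* We may assume that the lower limit is finite. Along a subsequence attaining it, $\mathbb E[t_M(T)]/\log(T)$ converges to some $x_M$ for every $M\ne M^\star$.

Let $N\in\mathcal N(M^\star)$, and let $u$ satisfy $u^\top(N-M^\star)>\Delta_N$. All bases have $m$ elements. We can therefore add a constant to all coordinates of $u$ so that $u^\top M^\star=0$, without changing any $u^\top(M-M^\star)$. Under $\theta+u$, the arm $M^\star$ is sub-optimal and its law is unchanged. So (11) gives $u^\top W_{M^\star}(x)u\ge2\sigma^2$. By homogeneity in $u$, the design $x$ is feasible for (2), and its cost is at least $c(\theta)$.

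*Left side of (3).* The diagonal entries of the constraints in (2) give
$$\sum_{M:\,M_i\ne M_i^\star}x_M\ge\frac{2\sigma^2}{\Delta_i^2},\qquad\forall i\in E.$$
Multiply by $\Delta_i$, sum over $i\notin M^\star$ or over $i\in M^\star$, and apply (1). This gives $c(\theta)\ge c_{\rm semi}$ and $c(\theta)\ge c^*_{\rm semi}$.

*Right side of (3).* The middle inequality is immediate. For the last one, put $y_N=N-M^\star$, and let $U$ be the span of these vectors. Over designs supported on $\mathcal N(M^\star)$, maximize
$$\log\det\big(W_{M^\star}(x)|_U\big)-\sum_Nx_N\frac{\Delta_N^2}{2\sigma^2}.$$
The maximum is attained because all $\Delta_N$ are positive. At a maximizer, let $W=W_{M^\star}(x)$ and $r_N=y_N^\top W^+y_N$. The optimality conditions are $r_N\le\Delta_N^2/(2\sigma^2)$, with equality if $x_N>0$. Hence $x$ is feasible, and
$$\sum_Nx_N\Delta_N=2\sigma^2\sum_N\frac{x_Nr_N}{\Delta_N}=2\sigma^2\int_0^\infty\sum_{N:\,\Delta_N\le s}x_Nr_N\,\frac{ds}{s^2}.$$

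The inner sum equals $\mathrm{tr}(W^+W_s)$, where $W_s=\sum_{N:\Delta_N\le s}x_Ny_Ny_N^\top\preceq W$. It is therefore at most the rank of $W_s$. Both elements of an exchange with $\Delta_N\le s$ satisfy $\Delta_i\le s$, so this rank is at most $|\{i:\Delta_i\le s\}|$. Integrating gives $c_1(\theta)\le2\sigma^2H=c_{\rm semi}+c^*_{\rm semi}$. □

## C. PROOF OF THEOREM 3

PROOF. Let $\nu$ be the equal mixture of two laws. Under the first, the $X_j$ are independent with means $2\theta_j-1/2$. Under the second, $u$ is drawn uniformly from $[0,1]$, and given $u$ the $X_j$ are independent with mean $u$. The mean of $\nu$ is $\theta$.

Fix $i\in E$ and $t\in(12\Delta_i,1/2]$. Put $g(u)=u(1-u)$ and $f=1-(t/m)g'$. Then $f$ is a probability density on $[0,1]$, and $f\ge1/2$. Define $\nu'$ by changing only the second law:

- If $i\notin M^\star$, give $X_i$ the conditional mean $u+tg(u)$.
- If $i\in M^\star$, draw $u$ with density $f$, and give $X_i$ the conditional mean $u-tg(u)/f(u)$.

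Both conditional means lie in $[0,1]$.

Let $b_k(u)=\binom mku^k(1-u)^{m-k}$. Raising one of $m$ Bernoulli means from $u$ to $u+a$ changes the probability that their sum is $k$ from $b_k(u)$ to $b_k(u)+(a/m)b'_k(u)$. Integration by parts gives $\int gb_k'=-\int g'b_k$. Consequently, in both cases, the modified second law gives arm $M$ the total $k$ with probability
$$\int_0^1b_k(u)\,du\ \ \text{ if }M_i=M_i^\star,\qquad\qquad\int_0^1f(u)b_k(u)\,du\ \ \text{ if }M_i\ne M_i^\star.$$

So $\nu'_M=\nu_M$ whenever $M_i=M_i^\star$. Every other arm gains
$$\frac m2\int_0^1u\,(f(u)-1)\,du=\frac t{12}>\Delta_i$$
in mean, which makes $M^\star$ sub-optimal. For these arms, convexity, data processing and the $\chi^2$ bound on the divergence give
$$\mathrm{KL}(\nu_M,\nu'_M)\le\frac12\int_0^1\frac{(1-f)^2}f\le\frac{t^2}{3m^2}.$$

Apply (11) and let $t$ decrease to $12\Delta_i$. We obtain
$$\liminf_{T\to\infty}\frac1{\log(T)}\sum_{M:\,M_i\ne M_i^\star}\mathbb E[t_M(T)]\ge\frac{m^2}{48\Delta_i^2}.$$
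Multiplying by $\Delta_i/2$, summing over $i$ and using (1) completes the proof. □
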